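# Queue Condensation at Equilibrium in the Security Game for Shortest-Queue Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-queue routing keeps heavily loaded parallel queues nearly equal. We ask whether this remains true when an attacker pays $c_a$ to misroute jobs, a defender pays $c_b$ to secure them, and both play a Markov perfect equilibrium. For $m$ servers and discount horizons between the fluid and diffusion time scales, we find a sharp transition at $c_a=mc_b/4$. At or above this cost, a balanced system is left alone until it nearly empties. Below it, every equilibrium moves almost all jobs into a single queue and keeps them there. In both cases the total number of jobs has the same diffusion limit as without attacks, and the excess cost rate tends to an explicit constant. For two servers we also determine the defender's asymptotic switching curve for arbitrarily long horizons. For very patient players it is a ray of slope $\log_3(6-6c_a/c_b)$.

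## I. Introduction

Join-the-shortest-queue (JSQ) routing is used in transportation, manufacturing and communication networks. In heavy traffic it has two classical properties [5], [6]. The servers act as one pooled server, and the scaled queue lengths coincide. Both rely on the routing instructions being followed. Xie, Wang and Jin [2] introduced a zero-sum game in which an attacker redirects jobs to the longest queue and a defender pays to prevent this. Zhan and Jin [1] proposed a least-squares policy iteration for its Markov perfect equilibrium (MPE).

In this paper, we ask which of the two properties survives on the equilibrium path. Pooling survives at all costs. Balance can fail completely, even when attacking is more expensive than defending.

The closest earlier work is [2], which gives stability criteria and a threshold structure for the equilibria. Tang, Wen and Jin [3] solve a two-server game with state-independent strategies, using an upper bound in place of the queuing cost. The papers [1], [4] concern learning. Moyal and Perry [9] study stability under non-strategic routing errors. Kelly and Laws [7] and Zhou, Tan and Shroff [8] show that suitably designed routing rules achieve pooling without balance. To our knowledge, no heavy-traffic limit has been published for the equilibrium queue lengths or the equilibrium switching curve of the Markov game.

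Our approach is to study the damage caused by one misrouted job. It is a subsolution of a scalar nonlinear difference equation. For two servers it is an exact solution, and the equation is a monotone scheme for a conservation law. We borrow majorization arguments from routing theory [10] and the $L^1$ contraction argument from [11]. The selection of an interface by exponentially small terms, as in Theorem 2, is familiar from viscous shock layers [12].

The contributions are:

1. the exact cost threshold between balance and condensation, for every number of servers;
2. the diffusion limit of the equilibrium and the limiting excess cost rate;
3. the exact asymptotic switching curve for two servers.

Section II sets up the game. Section III proves the transition. Section IV treats the switching curve, and Section V concludes.

## II. Model formulation

### A. System and player models

There are $m\ge2$ exponential servers of rate $1$. Jobs arrive at Poisson rate $\lambda=m-1/n$, and $n\to\infty$. If the attacker acts with probability $a$ and the defender with probability $b$, an arrival joins a longest queue with probability $p=a(1-b)$ and a shortest queue otherwise. The defender pays the attacker at rate
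$$|x|+\pi,\qquad \pi=c_bb-c_aa,$$
where $|x|$ is the number of jobs and $c_a,c_b>0$ are fixed. As in [2], buffers are infinite and payments are discounted in continuous time, at rate $\eta$. The version in [1] has finite buffers and discounts per transition.

States are ranked, $x_1\ge\dots\ge x_m$, and all functions of the state are symmetric. Let $I(x)$ be the number of empty queues and $s(x)=|x|-x_1$. The generator is $L_ph=L_0h+pD_h$, where
$$L_0h(x)=\lambda[h(x+e_m)-h(x)]+\sum_k[h((x-e_k)^+)-h(x)],$$
$$D_h(x)=\lambda[h(x+e_1)-h(x+e_m)].$$
In particular,
$$L_ps=\lambda(1-p)\mathbb 1\{x_1>x_m\}-m+I+\mathbb 1\{x_1>x_2\}.\tag{1}$$
The letters $c,C$ denote positive constants independent of $n$ and $x$. All estimates are for large $n$, and "w.h.p." means with probability tending to one.

### B. Markov security game

The stage game with payoff $\pi+pd$ has the following value $f(d)$ and unique saddle point (cf. [2]).

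| Range | $f(d)$ | $(a,b)$ |
|---|---|---|
| $d<c_a$ | $0$ | $(0,0)$ |
| $c_a<d<c_b$ | $d-c_a$ | $(1,0)$ |
| $d>\max(c_a,c_b)$ | $c_b-c_ac_b/d$ | $(c_b/d,\ 1-c_a/d)$ |

The function $f$ is continuous, takes values in $[0,c_b]$, and has slopes in $[0,1]$. The Shapley equation is
$$\eta V=|x|+L_0V+f(D_V).\tag{2}$$
Put $V^0=|x|/\eta-1/(n\eta^2)$ and $u=V-V^0$. Then (2) becomes
$$\eta u=L_0u+f(D_u)+I/\eta.\tag{3}$$
The value iteration
$$(\eta+\lambda+m)V^{j+1}(x)=|x|+\lambda V^j(x+e_m)+f(D_{V^j}(x))+\sum_kV^j((x-e_k)^+)\tag{4}$$
is monotone and is a sup-norm contraction for $u^j=V^j-V^0$. Hence (3) has a unique bounded solution, and $0\le u^j\le c_b/\eta+m/\eta^2$.

By the usual verification argument [13], $V$ is the value of the game. The MPEs are the stationary strategy pairs that choose, at each $x$, a stage saddle point for the *damage* $D(x):=D_V(x)$.

Call $h$ a supersolution or subsolution if it satisfies (3) with $\ge$ or $\le$, respectively. Let $h$ be a supersolution on a set, with $h\ge u$ on the outer boundary of the set and $u-h$ bounded above. Then $h\ge u$ on the set. Indeed, $\eta(u-h)\le L_p(u-h)$ for some $p(x)\in[0,1]$, which excludes a positive supremum. The symmetric statement holds for subsolutions.

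Define $\kappa=\max_{d\ge0}[f(d)-d/m]$ and $d^*=\max\{c_b,\sqrt{mc_ac_b}\}$.

**Lemma 1.** *We have*
$$\kappa=\begin{cases}(1-1/m)c_b-c_a,&c_a\le c_b/m,\\ \big(c_b-2\sqrt{c_ac_b/m}\big)^+,&c_a>c_b/m,\end{cases}\tag{5}$$
*so $\kappa>0$ exactly when $c_a<mc_b/4$. In that case:*

(i) *$f(d)-d/m\le\kappa-c(d^*-d)^2$ on $[0,d^*]$, with equality at $d^*$, and $f'\le1/m$ beyond $d^*$.*

(ii) *If $d<d^*$, a saddle point either has $\pi\le0$, or else $c_a>c_b/m$, $p>1/m$ and $\kappa-\pi\ge2(d^*-d)/m$.*

*Proof.* On $[0,c_a]$ we have $f=0$. On $[c_a,\infty)$, the function $f(d)-d/m$ is concave with maximizer $\max(c_a,d^*)$. When $\kappa>0$, it has positive slope or negative second derivative just to the left of $d^*$. This gives (5) and (i).

For (ii), $b=0$ gives $\pi\le0$. If $b>0$, optimality forces $ad\ge c_b$, and then $(1-b)d\ge c_a$. Thus $c_b\le d<d^*=\sqrt{mc_ac_b}$ and $p\ge c_ac_b/d^2>1/m$. Also $\kappa-\pi\ge2c_ac_b(1/d-1/d^*)\ge2(d^*-d)/m$. ∎

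### C. The damage equation

Let $\Omega=\{x:x_1>x_m\ge1\}$. On $\Omega$ define
$$\mathcal Nh(x)=L_0h(x)+\lambda\big[f(h(x+e_1))-f(h(x+e_m))\big]-\eta h(x).$$
The map $h\mapsto(\eta+\lambda+m)h+\mathcal Nh$ is nondecreasing and Lipschitz in the neighboring values of $h$. Moreover, $\mathcal Nh=L_ph-\eta h$, where $p$ is the secant slope of $f$ between $h(x+e_m)$ and $h(x+e_1)$.

Write $x\prec x'$ if the partial sums $S_j=x_1+\dots+x_j$ satisfy $S_j\le S'_j$ for all $j$.

**Lemma 2.** *Each $V^j$, and hence $V$, is nondecreasing for $\prec$. In particular $D\ge0$. On $\Omega$,*
$$(\eta+\lambda+m)(D_{V^{j+1}}-D_{V^j})\le\mathcal ND_{V^j},\tag{6}$$
*with equality if $m=2$.*

*Proof.* Adding or removing a job at rank $k$ preserves $\prec$ (cf. [10]). A violation after an addition would need $j<k$ with $S_j=S_j'$, $x_j=x_k$ and $x_j'>x_k'$. Then $x_j\ge x_j'$, giving the contradiction $S_k>S_k'$. A violation after a removal would need $j\ge k$ with $S_j=S_j'$, $x_k=x_{j+1}$ and $x_k'>x_{j+1}'$, where $x_{m+1}=x'_{m+1}=0$. Then $x_{j+1}\le x'_{j+1}$, giving $S_{k-1}>S'_{k-1}$. Monotonicity now follows from (4) by induction.

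Next subtract (4) at $x+e_m$ from (4) at $x+e_1$. Queue $m$ is shortest in $x+e_1$, and queue $1$ is longest in $x+e_m$. So the JSQ arrival terms differ by exactly $D_{V^j}(x+e_m)$. The terms of server $k$ differ by
$$V^j(x-e_k+e_1)-V^j(x-e_k+e_m)\le D_{V^j}(x-e_k)/\lambda,$$
with equality if $m=2$. Multiplying by $\lambda$ gives (6). ∎

## III. Equilibrium Queue Lengths

In this section $\eta=n^{-\nu}$ with $1<\nu<2$, and $\vartheta=\min(\nu-1,2-\nu)/10$. Let $V_{\rm JSQ}$ be the discounted holding cost without attacks. Let $Z$ be Brownian motion with drift $-1$ and variance $2m$, started at $m$ and reflected at $0$.

**Theorem 1.** *Let $X$ be the ranked queue-length process under any MPE, started at $(n,\dots,n)$. Fix $T>0$.*

(i) *For all costs, $|X(n^2\cdot)|/n\Rightarrow Z$, and $\eta\,(V-V_{\rm JSQ})(X(0))\to\kappa$ as given in (5).*

(ii) *If $c_a\ge mc_b/4$, neither player acts in any state with $x_m\ge n^{1-\vartheta}$. W.h.p., $X_1-X_m\le n^{2/3}$ until time $Tn^2$ or the first exit from those states.*

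(iii) *If $c_a<mc_b/4$, then w.h.p.*
$$X_2(t)+\dots+X_m(t)\le2n^{1-\vartheta}\qquad\text{for all }t\in[n^\nu,Tn^2].$$

Thus $X(n^2t)/n$ tends to $Z(t)(1,\dots,1)/m$ in case (ii), up to the first zero of $Z$. In case (iii) it tends to $(Z(t),0,\dots,0)$ for all $t>0$.

The constant $\kappa$ has a simple meaning. Once one queue is long and the others are short, the defender must hold $p$ to about $1/m$ to keep every server busy. Against attack probability $a$, this costs $c_b(1-1/(ma))^+$. The attacker's best net gain is $\kappa$.

We prove the theorem in three stages. Set
$$\beta=n^{-1+4\vartheta},\qquad \ell=\lceil n^{1-3\vartheta}\rceil,\qquad \delta=\eta n^{1+\vartheta},\qquad\Psi(x)=n^4\sum_ke^{-\beta x_k}.$$
Note that $1/n\le\beta$, $\beta^2=o(\eta)$, $\delta^2\beta=o(\eta)$ and $\lambda u^j\le n^4$. Since $e^{-\beta x_1}+(m-1)e^{-\beta x_m}\ge\sum_ke^{-\beta x_k}$,
$$L_{1/m}\Psi\le\Big[e^\beta-1-\tfrac\lambda m(1-e^{-\beta})\Big]\Psi\le\eta\Psi,\qquad0\le D_\Psi\le m\beta\Psi.\tag{7}$$
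Also $\Psi\ge n^4$ when $x_m=0$, and $\Psi\le\eta$ when $x_m\ge\ell$.

### A. Bounds on the value

**Lemma 3.** *We have $u\le\kappa/\eta+\Psi$. If $\kappa>0$, the function $Y=\kappa/\eta-u$ satisfies $Y\le d^*s/\lambda$ everywhere, and*
$$Y\ge\frac{m-1}m\,d^*x_m-C\ell\qquad\text{when }\ell\le x_m\le2mn.$$

*Proof.* By (7) and $f(d)\le\kappa+d/m$, the function $\kappa/\eta+\Psi$ is a supersolution on $\{x_m\ge1\}$. This gives the first bound.

For the second, we check that $h=\kappa/\eta-d^*s/\lambda$ is a subsolution everywhere. Since $\eta h\le\kappa$, it suffices that the right side of (3) is at least $\kappa$.

- If $x_1>x_m$, then $D_h=d^*$, and $L_0s\le\lambda/m+I$ by (1). The right side is at least $f(d^*)-d^*/m=\kappa$.
- If $x_1=x_m>0$, then $L_0h\ge d^*\ge\kappa$.
- If $x=0$, the right side is $m/\eta$.

For the third bound, put $\xi=n^{-3\vartheta}$, $M=n/\xi$ and $\theta=(1-\xi)(m-1)d^*/m$. Define
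$$\psi(x)=-\frac1\beta\log\sum_ke^{-\beta x_k},\qquad h=\frac\kappa\eta+1+\theta\ell-\theta M\big(1-e^{-\psi/M}\big).$$
Since $x_m-(\log m)/\beta\le\psi\le x_m$, the first bound gives $h\ge u$ on $\{x_m=\ell\}$.

Let $x_m>\ell$. The gradient $w=\nabla\psi$ is a probability vector with $w_1\le\dots\le w_m$, and the second derivatives of $h$ are $O(\beta)$. With $\theta'=\theta e^{-\psi/M}\le\theta$ and $d=m\theta'(w_m-w_1)$, Taylor's formula gives
$$L_0h+f(D_h)=f(d)-\frac dm-\theta'\big[(m-1)w_m+w_1-1\big]+O(\beta).$$
The subtracted term containing $\theta'$ is at least $\max\{0,(m-1)d/m-\theta\}$. If $d>(1-\xi/2)d^*$, it is therefore at least $c\xi$. Otherwise Lemma 1(i) applies. In both cases
$$L_0h+f(D_h)\le\kappa-c\xi^2+O(\beta)\le\kappa-\eta\theta M\le\eta h,$$
because $\beta+\eta M=o(\xi^2)$. Hence $u\le h$. The claim follows from $M(1-e^{-\psi/M})\ge\psi-\psi^2/(2M)$. ∎

### B. Bound on the damage

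Away from the boundary, the equilibrium payment $\pi$ stays strictly below $\kappa$.

**Lemma 4.** *Let $\kappa>0$ and $x_m\ge\ell$. Every MPE has $\kappa-\pi(x)\ge2\delta/m$. If $p(x)\le1/m$, then $\pi(x)\le0$.*

*Proof.* Let $\delta'=\delta$ if $c_a>c_b/m$, and $\delta'=\eta$ otherwise. Put $B=d^*-2\delta'+\Psi$. With $\tilde p$ the secant slope for $B$, (7) gives
$$\mathcal NB\le(\tilde p-1/m)D_\Psi-\eta d^*/2.$$
If $\Psi(x)\ge4\delta'$, then $B\ge d^*$ at both $x+e_1$ and $x+e_m$, so $\tilde p\le1/m$.

Otherwise $D_\Psi\le4m\beta\delta'$. For $c_a\le c_b/m$ this is $o(\eta)$. For $c_a>c_b/m$, the function $f$ is smooth near $d^*$ with $f'(d^*)=1/m$. Then $\tilde p-1/m=O(\delta)$, and the product is $O(\beta\delta^2)=o(\eta)$.

Thus $\mathcal NB\le0$ on $\Omega$. Outside $\Omega$, either $D_{V^j}=0$ or $B\ge n^4\ge D_{V^j}$. Since $D_{V^0}=0$, induction with (6) gives $D\le B$. So $D\le d^*-\delta'$ when $x_m\ge\ell$, and Lemma 1(ii) finishes the proof. ∎

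### C. Sample paths

Give each server a unit-rate Poisson clock. A ring at an empty queue is called lost.

**Lemma 5.** *Under any MPE, $|X(n^2\cdot)|/n\Rightarrow Z$.*

*Proof.* Fix $1<\varrho<m/(m-1)$ and let $\Phi=\sum_k\varrho^{-x_k}$. Then
$$L_0\Phi\le(\varrho-1)\big[\varrho^{-x_1}+(m-1-\lambda/\varrho)\varrho^{-x_m}\big]\le-cI+Ce^{-\beta|x|}.$$
Also $L_0e^{-\beta|x|}\le\frac\eta2e^{-\beta|x|}$. Since $f\le c_b$, the function $C\eta^{-1}(1+\Phi+C\eta^{-1}e^{-\beta|x|})$ is a supersolution for large $C$. Hence $\eta u\le C$ when $|x|\ge\ell$.

Under the MPE,
$$\eta u(x)=\mathbb E_x\int_0^\infty e^{-\eta t}(\eta\pi+I)\,dt.$$
As $\pi\ge-c_a$, we get $\mathbb E_x\int_0^{1/\eta}I\,dt\le C$ when $|x|\ge\ell$.

Split $[0,Tn^2]$ into blocks of length $1/\eta$. In each block, apply this bound at the first time that $|X|\ge\ell$. The number $U$ of rings lost while $|X|\ge\ell$ then has mean $O(n^2\eta)=o(n)$.

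Let $F$ be $mn$ plus the number of arrivals minus the number of all rings. The remaining lost rings occur only while $|X|<\ell$. So $|X|$ stays within $\ell$ of the Skorokhod reflection of $F+U$. The functional central limit theorem and continuity of reflection give the claim. ∎

**Lemma 6.** *W.h.p., $X_2-X_m\le n^{2/3}$ on $[0,Tn^2]$. The same holds for $X_1-X_m$ until the first misrouting.*

*Proof.* Construct the process with labelled queues so that queue 1 is always longest. If all queues are equal, send the arrival to queue 1. If clock 1 rings while another queue ties with queue 1, serve that other queue. The ranked process has the required law.

Take labels $i,j\ge2$. While $X_i>X_j$, queue $i$ receives no jobs and loses one at each ring of its clock. Queue $j$ loses jobs only through its own clock. By Lemma 5, all queues stay below $n\log n$ w.h.p.

A gap above $n^{2/3}$ therefore requires a block of at most $3n\log n$ consecutive rings of these two clocks in which clock $j$ leads by $n^{2/3}-1$. The labels of these rings are fair coin tosses. By Hoeffding's inequality, each block has probability at most $\exp(-cn^{1/3}/\log n)$. W.h.p. there are at most $n^3$ rings, so a union bound applies.

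Without misrouting, use the ordinary construction and apply the same argument to all pairs. ∎

*Proof of Theorem 1.* The argument for the first bound of Lemma 3, with $f=0$, gives $0\le V_{\rm JSQ}-V^0\le\Psi$. Since $\eta n\to0$, part (i) follows from Lemmas 3 and 5.

If $\kappa=0$, then $0\le u\le\Psi$. So $D\le\lambda\eta<c_a$ when $x_m\ge\ell$. Together with Lemma 6, this proves (ii).

Now let $\kappa>0$. Consider states with $x_m\ge\ell$, $s\le2mn$ and $x_2-x_m\le n^{2/3}+1$. By (3), the equilibrium drift of $Y$ there is $L_pY=-\omega$, where $\omega=\kappa-\pi-\eta Y$. Lemmas 3 and 4, the relation $\eta n=o(\delta)$ and (1) give
$$Y=\frac{d^*}ms+O(\ell),\qquad\omega\ge\frac\delta m,\qquad L_ps\le1-mp\le\frac{2\omega}\kappa.\tag{8}$$
The last inequality holds because $\omega\ge\kappa/2$ whenever $p\le1/m$.

Put $R=\lceil n^{1-2\vartheta}\rceil$, so that $\ell=o(R)$ and $\delta R\to\infty$. Cut the path into *steps*, each ending when $s$ has moved by $\pm R$. Let $\zeta$ be the first time that $X_2-X_m>n^{2/3}$. Call a step *active* if it starts before $\zeta$ with $n^{1-\vartheta}\le s\le mn$. A step interrupted by $\zeta$ is stopped there and counted as downward. Then (8) holds throughout every active step.

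Condition on the past at the start of an active step. Let $\tau$ be its duration, $\Delta s$ its displacement, and $P$ the probability that it is upward. Dynkin's formula gives
$$W:=\mathbb E\int_0^\tau\omega\,dt=-\frac{d^*}m\,\mathbb E\Delta s+o(R)\le\frac{d^*}mR(1-2P)+o(R).$$
In particular, $\mathbb E\tau\le mW/\delta=O(R/\delta)=o(R^2)$. The martingale part of $\Delta s$ has second moment at most $2m\,\mathbb E\tau$, so its mean absolute value is $o(R)$. The last bound in (8) now yields
$$RP\le\mathbb E(\Delta s)^+\le2W/\kappa+o(R).$$
Combining the two displays,
$$P\le\frac{2d^*}{4d^*+m\kappa}+o(1)\le P_0$$
for a constant $P_0<1/2$.

Consequently, a run of consecutive active steps gains $k=\lfloor n^\vartheta/2\rfloor$ levels with probability at most $(P_0/(1-P_0))^k$. W.h.p. there are at most $n^3$ steps before $Tn^2$, no run gains $k$ levels, and $\zeta>Tn^2$.

The first run starts at $s=(m-1)n$, so w.h.p. it ends below $n^{1-\vartheta}$. It has $O(n/R)$ steps in expectation. Its expected duration is therefore $O(n/\delta)=o(n^\nu)$. Every later run starts below $n^{1-\vartheta}+R$. Hence, after the first run,
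$$s\le n^{1-\vartheta}+(k+2)R\le2n^{1-\vartheta}.$$
This proves (iii). ∎

## IV. Equilibrium Strategies

Let $m=2$ and $q=c_a/c_b<1/2$, which is the condensing range. We now allow arbitrarily long horizons.

**Theorem 2.** *Suppose $\eta\le n^{-\nu}$ for some $\nu>1$, and $n^{-1}\log(1/\eta)\to H\in[0,\infty]$. Take states with $x/n\to(w_1,w_2)$, where $w_1>w_2>0$. Then $D(x)\to c_b$. If*
$$w_2\log(2-2q)>\min\{(w_1-w_2)\log3,\ H\},\tag{9}$$
*every MPE has $(a,b)=(1,0)$ at $x$ for large $n$. If the opposite strict inequality holds, then $(a,b)\to(1,1-q)$.*

For $H=\infty$ the switching curve is the ray $w_1/w_2=\log_3(6-6q)$. For $H=0$, which includes all polynomial horizons, it degenerates to the axis.

Write $y=x_1-x_2$ and $z=x_2$. By Lemma 2, $\mathcal ND=0$ on $\Omega=\{y,z\ge1\}$, and $D=0$ when $y=0$.

### A. Boundary values and comparison

**Lemma 7.** *On $\{z=0\}$ we have $D\le Cn^3(y+1)e^{y/n}$. There is also a constant $y_1$ such that $D\ge2c_b$ there for $y\ge y_1$.*

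*Proof.* Since $V,D\ge0$, equation (2) gives $L_{1/2}V\ge-|x|-c_b$. The generator $L_{1/2}$ describes two independent M/M/1 queues of load $\lambda/2$. So $V(x)-V(0)$ is at most the expected integral of $|X|+c_b$ until these queues are both empty.

Their stationary mean is $O(n)$, and both are empty with probability $1/(4n^2)$. A cycle from the empty state thus has expected cost $O(n^3)$. By gambler's ruin, some queue reaches $y+1$ during a cycle with probability at least $e^{-y/n}/(y+1)$. At that time $V(X)\ge V(y+1,0)$. Since $D(y,0)\le\lambda[V(y+1,0)-V(0)]$, the upper bound follows.

Let $g_j=\inf\{V(x+e_k)-V(x):x_k\ge j\}\ge0$, and compare (2) at $x+e_k$ and at $x$. After either kind of arrival, or service at the other queue, the two states still differ by one job added to a queue of length at least $j$. Thus, for $j\ge1$,
$$(\eta+\lambda+2)g_j\ge1+(\lambda+1)g_j+g_{j-1}.$$
So $g_j\ge j/2$ for fixed $j$ and large $n$.

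Finally, compare (2), written in the form (4), at $(y+1,0)$ and $(y,1)$. All corresponding terms are ordered by Lemma 2, and the second server contributes at least $g_y$. Hence $D(y,0)\ge\lambda g_y/(\eta+\lambda+2)$. As $g_y$ is nondecreasing, the lower bound follows. ∎

**Lemma 8.** *Let $\rho=\lambda/2$. If $A-B$ is bounded above and $A\le B$ outside $\Omega$, then*
$$\eta\sum_\Omega\rho^{|x|}(A-B)^+\le\sum_\Omega\rho^{|x|}(\mathcal NB-\mathcal NA)^+.$$

*Proof.* Let $v=(A-B)^+$, and let $r(x)\in[0,1]$ be the secant slope of $f$ between $A(x)$ and $B(x)$. On $\Omega$,
$$(\eta+\lambda+2)v(x)\le\lambda(rv)(x+e_1)+\lambda((1-r)v)(x+e_2)+\sum_kv(x-e_k)+(\mathcal NB-\mathcal NA)^+(x).$$
Multiply by $\rho^{|x|}$ and sum. On the right, each $\rho^{|x|}v(x)$ has total coefficient at most $\lambda/\rho+2\rho=\lambda+2$. ∎

### B. Switching curve

*Proof of Theorem 2.* Measure $D$ in units of $c_b$, so that $f$ has costs $(q,1)$. On $\Omega$, the operator $L_p$ multiplies $e^{-\alpha y-\sigma z}$ by $\Lambda_p(\alpha,\sigma)+O(1/n)$, where
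$$\Lambda_p(\alpha,\sigma)=2pe^{-\alpha}+2(1-p)e^{\alpha-\sigma}+e^\alpha+e^{\sigma-\alpha}-4.$$
Put $\alpha^*=\log3$ and $\sigma^*=\log(2-2q)$. For positive arguments, $\Lambda_1(\alpha,0)$ has the sign of $\alpha-\alpha^*$, and $\Lambda_q(0,\sigma)$ has the sign of $\sigma-\sigma^*$. Fix a small $t>0$ with
$$\Lambda_1((1-t)\alpha^*,t\sigma^*)<0,\qquad\Lambda_q(t\alpha^*,(1-t)\sigma^*)<0.\tag{10}$$
This is possible because both expressions vanish at $t=0$, with derivatives $\sigma^*/3-2\alpha^*$ and $-(1-2q)\sigma^*$.

Below, $(\alpha,\sigma)$ is fixed arbitrarily close to $(\alpha^*,\sigma^*)$. Then $\iota>0$ and $\epsilon>0$ are chosen small.

*Upper bound.* Take $\alpha>\alpha^*$ and $\sigma<\sigma^*$, and set
$$E=e^{-\alpha y},\qquad F=e^{\iota n+\iota y-\sigma z},\qquad G=E^{1-t}F^t.$$
By the sign rules and (10), $L_1E\ge0$, $L_1G\le-cG$, and $L_pF\le L_qF\le0$ for $p\le q$. Define
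$$B=1-(1-q)(E-G)^++\epsilon F\,\mathbb 1\{F\ge E\}.$$

Where $F\ge E$, the function $1+\epsilon F$ touches $B$ from above. Its secant slopes are at most $q$, so $\mathcal NB\le0$.

Where $F<E$, consider the first two terms of $B$. Their sum takes values in $[q,1]$, where $f$ has slope $1$. They contribute at most $-(1-q)L_1(E-G)\le-cG\le-cF$. The last term adds at most $C\epsilon F$ through the neighbors. So again $\mathcal NB\le0$.

The function $B'=1+\epsilon F\,\mathbb 1\{F\ge\eta\}$ also has $\mathcal NB'\le0$. The touching argument applies where $F\ge\eta$, and elsewhere $\mathcal NB'\le-\eta+C\epsilon F$.

By Lemma 7, both functions dominate $D$ outside $\Omega$. Lemma 8 then gives
$$D\le1+\epsilon F\ \text{ everywhere},\qquad D\le1\ \text{ where }F<\max(E,\eta).\tag{11}$$

*A profile near the diagonal.* Now take $\alpha<\alpha^*$ and $\sigma>\sigma^*$. For $\lambda=2$, $\eta=0$ and a function $d_y$ of $y$ alone,
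$$\mathcal Nd=J_y-J_{y-1},\qquad J_y=d_{y+1}+2f(d_{y+1})-3d_y+2f(d_y).$$
Start with $d_y=1-e^{-\alpha y}$ for $y\ge y_2$, with $y_2$ large. There $J_y$ increases strictly to $2-4q>0$.

The function $g(d)=4f(d)-2d$ is convex on $[0,1]$, with $g(0)=0$ and $g(d_{y_2})<J_{y_2}$. We can therefore choose $J_{y_2}>J_{y_2-1}>\cdots$, all exceeding $\max_{[0,d_{y_2}]}g$ by a fixed amount. Solve backward for $d_y$. With $\varphi(d)=3d-2f(d)$, whose slopes lie in $[1,3]$, the recursion reads
$$\varphi(d_{y+1})-\varphi(d_y)=J_y-g(d_{y+1}).$$
So $d_y$ becomes nonpositive after finitely many steps. Replace it by $0$ from that index downward, and translate the sequence so that $d_y=0$ for $y\le y_1$.

This fixed profile satisfies $0\le1-d_y\le Ce^{-\alpha y}$, and $\mathcal Nd>0$ wherever $d_y>0$.

Return to the actual $\lambda$ and $\eta$, and put $A_0=(d_y-2\eta z)^+$. For a small constant $c_0$, we claim that $\mathcal NA_0\ge0$ when $z\le c_0/\eta$.

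- Where $A_0=0$, this follows from monotonicity.
- For large $y$, all relevant values lie in $[q,1]$. Since $L_1d\ge0$ and $L_1z=-1$, we get $\mathcal NA_0\ge2\eta-\eta$.
- For the finitely many remaining $y$, the strict inequality absorbs the error $O(c_0+1/n)$.

*Lower bound.* For a large constant $K$, set
$$\tilde E=Ke^{-\alpha y},\quad\hat E=K\eta e^{\iota z},\quad\tilde F=e^{-\sigma z},\quad\tilde G=\tilde F^{1-t}(\tilde E^t+\hat E^t).$$
The slopes of $f$ on $[1,1+\epsilon]$ lie in $[q/(1+\epsilon)^2,q]$. For such $p$, the sign rules and (10) give $L_p\tilde F\ge0$ and $L_p\tilde G\le-c\tilde G$, with $c$ independent of $K$. Define
$$A=\begin{cases}1+\epsilon(\tilde F-\tilde G),&\tilde F>\tilde G,\\A_0,&\text{otherwise.}\end{cases}$$

Where $\tilde F\le\tilde G$, the function $A_0$ touches $A$ from below, so $\mathcal NA\ge\mathcal NA_0$.

Where $\tilde F>\tilde G$, we have $\tilde G\ge\tilde E+\hat E$. Compare $A$ with $1+\epsilon(\tilde F-\tilde G)^+$. They agree at $x$, and at its neighbors they differ by at most $1-A_0\le C(\tilde E+\hat E)/K$. Using $\eta\le\hat E/K$,
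$$\mathcal NA\ge(\epsilon c-C/K)(\tilde E+\hat E)\ge0.$$

For large $K$ we have $A=0$ when $y\le y_1$, and $A\le2$ everywhere. So $A\le D$ outside $\Omega$, by Lemma 7. On $\Omega$, $(-\mathcal NA)^+\le C\,\mathbb 1\{z>c_0/\eta\}$. For $|x|=O(n)$, Lemma 8 yields
$$D\ge A-C\eta^{-1}n^2e^{-c_0/(\eta n)}=A-o(\eta),\tag{12}$$
since $1/(\eta n)\ge\eta^{-(1-1/\nu)}$.

*Conclusion.* At the given states, $F\to0$ and $A_0\to1$. Hence $D\to1$ by (11) and (12).

Under (9), choose the exponents so that $F<\max(E,\eta)$ at all four neighbors of $x$. Then (11) and $\mathcal ND=0$ give $D(x)\le(\lambda+2)/(\eta+\lambda+2)<1$.

Under the opposite inequality, choose them so that $\tilde F/(\tilde E+\hat E)\to\infty$. Then $(A-1)/\eta\to\infty$, and (12) gives $D(x)>1$.

The strategies follow from the table in Section II-B. ∎

### C. Discussion

The switching curve attracts the state from both sides. On the undefended side the shorter queue drains at rate $1$. On the defended side it grows at a rate tending to $1-2q$.

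The results also bear on the choice of features in [1]. With equal weights on the quadratic features, the fitted damage is proportional to $x_1-x_m$, so the greedy strategies depend on this gap alone. In the setting of Theorem 2, the true damage is asymptotically constant, and the switching curve is not a level set of the gap.

## V. Conclusion and future work

For horizons between the fluid and diffusion scales, equilibrium defense preserves resource pooling at all costs, and it preserves balance exactly when $c_a\ge mc_b/4$. Below this threshold a single queue holds almost the entire backlog, although the scaled total shows no sign of attack.

Three questions remain open here. The first is whether balance in Theorem 1(ii) persists after the system first empties. The second is the shape of the equilibrium for $m\ge3$ at horizons of order $n^2$ or longer. The third is the effect of finite buffers.
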